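# OPTIMAL REAL SHIFTS FOR THE MATRIX EXPONENTIAL WHEN THE PRECISION IS NOT KNOWN IN ADVANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shift-and-invert Lanczos method approximates $\exp(-\tau A)v$, for symmetric positive semi-definite $A$, at a speed independent of the norm of $A$. Its best worst case convergence factor per linear solve is $\sqrt2-1=0.41421\ldots$, but this requires a shift tuned to the final number of steps. We determine what a single infinite sequence of positive real shifts can achieve, with exact solves and no bound on the norm of $A$. The smallest possible asymptotic convergence factor is $\kappa_*\approx0.45467$, given explicitly by the root of an elementary equation. It is attained by using the shift $\gamma_j\approx0.77316\,\tau/j$ in step $j$, and every optimal sequence is asymptotic to this one in density. The lower bound holds for one fixed heat equation and for the whole rational Krylov subspace, so it covers adaptive choices of the shifts. We also show that linear convergence is possible exactly when at least a constant multiple of $\log n$ distinct shifts is allowed in $n$ steps. The factor $\kappa_*$ is attainable exactly when this allowance grows faster than $\log n$.

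**1. Introduction.** Exponential integrators for parabolic equations need approximations to

$$y(\tau)=\exp(-\tau A)v,\qquad \|v\|=1, \tag{1.1}$$

where $A$ is symmetric positive semi-definite and $\|A\|$ grows without bound under mesh refinement. Van den Eshof and Hochbruck [13], and Moret and Novati [11], obtained mesh independent convergence by building a Krylov subspace with $(I+\gamma A)^{-1}$. By a theorem of Andersson [1], $n$ solves with $\gamma=\sqrt2\,\tau/n$ give a worst case error of $(\sqrt2-1)^{n+o(n)}$. By a theorem of Borwein [3], $n$ different real shifts do no better.

The good shift depends on $n$, however, and no fixed shift gives linear convergence. In [13, Section 3.1] this is resolved by assuming that the required precision is known at the start. The assumption fails, for instance, if a relative error is prescribed and $\|y(\tau)\|$ is unknown, or if a computation is later resumed with a smaller tolerance. The aim of this paper is to find the exact price of dropping it.

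Let $\theta\approx2.08158$ be the positive root of

$$\arctan(\theta+1)+\arctan(\theta-1)=\theta, \tag{1.2}$$

and put

$$\kappa_*=\sqrt{\frac{\theta^2-2\theta+2}{\theta^2+2\theta+2}}\approx0.45467,\qquad c_*=-\log\kappa_*\approx0.78818,\qquad \alpha=\theta-c_*\approx1.29339. \tag{1.3}$$

We show that, with exact solves, the shifts $\gamma_j=\tau/(\alpha j)$ give an error of at most $22\,\kappa_*^n$ after every step $n$. Our main result is that no sequence of positive shifts has a smaller asymptotic factor uniformly in $A$. Not knowing the precision therefore costs a factor

$$\log(1+\sqrt2)/c_*\approx1.118$$

in the number of solves, asymptotically and in the worst case.

Section 2 formulates the problem. In Section 3 we determine the error for arbitrary positive shifts up to a subexponential factor. Section 4 contains the optimal sequence, the lower bound and the uniqueness result. Since each new shift may require a new factorization or preconditioner, Section 5 determines how many distinct shifts are needed.

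Besides [1, 3], the closest earlier work is the following. Xue and Zhang [14] sharpen Andersson's result to the order $n^{-1/2}(\sqrt2-1)^n$ and show that a fixed shift gives decay like $\exp(-\mathrm{const}\cdot n^{2/3})$. Güttel and Shao [8, 9] optimize real poles for an interval of times, with the degree given beforehand. Druskin, Knizhnerman and Zaslavsky [5] construct an infinite sequence of real shifts with an optimal rate, but for a bounded spectral interval and all times $\tau\ge0$. Their rate deteriorates with the condition number of $A$, and in their setting nothing is lost by using a single sequence.

**2. Motivation.** By scaling we take $\tau=1$ from now on. Given positive shifts $\gamma_1,\gamma_2,\ldots$, let

$$\mathcal R_n=\Big\{p(\lambda)\prod_{j=1}^n(1+\gamma_j\lambda)^{-1}\ \Big|\ \deg p\le n\Big\},\qquad E_n=\inf_{r\in\mathcal R_n}\sup_{\lambda\ge0}|e^{-\lambda}-r(\lambda)|.$$

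Negative shifts are excluded because $I+\gamma A$ can then be singular. We call $\limsup_{n\to\infty}E_n^{1/n}$ the *convergence factor* of the sequence.

Suppose that step $j$ solves one system with $I+\gamma_jA$, whose right-hand side is a linear combination of $v$ and earlier solutions. Then all vectors formed in $n$ steps lie in the rational Krylov subspace $\mathcal Q_n=\{r(A)v\mid r\in\mathcal R_n\}$. This includes methods that restart with a new shift. Conversely, $n$ solves suffice to compute an orthonormal basis $V$ of $\mathcal Q_n$, and it is known [2, 7] that

$$\|\exp(-A)v-V\exp(-V^*AV)V^*v\|\le2E_n. \tag{2.1}$$

A lower bound on $E_n$ alone would leave open whether shifts adapted to $A$ and $v$, as in [6], can do better. We therefore prove our lower bounds for one fixed problem, the heat equation on the line:

$$A=-\frac{d^2}{ds^2}\ \text{ on }L^2(\mathbb R),\qquad v(s)=\sqrt2\,e^{-s}\,\mathbf 1_{s>0}. \tag{2.2}$$

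By the Fourier transform, the distance $D_n$ from $\exp(-A)v$ to $\mathcal Q_n$ satisfies

$$D_n^2=\inf_{r\in\mathcal R_n}\frac1\pi\int_{-\infty}^\infty\frac{|e^{-y^2}-r(y^2)|^2}{1+y^2}\,dy\le E_n^2. \tag{2.3}$$

A lower bound on $D_n$ that holds for every sequence applies to whichever sequence an adaptive rule produces for (2.2).

**3. A priori error estimation for arbitrary shifts.** Write $\sigma_j=1/\gamma_j$ and $a_j=\sqrt{\sigma_j}$. The substitution $\lambda=-w^2$ maps the imaginary axis onto $[0,\infty)$. Define

$$B(w)=\prod_{j=1}^n\frac{a_j-w}{a_j+w},\qquad \Phi(w)=e^{w^2}B(w).$$

Then $|B|=1$ on the imaginary axis and $|B|\le1$ to its right. For $w=x+iy$ with $x>0$, put $t=2x^2$ and $\rho=|w|^2$. A direct calculation gives $-\log|\Phi(w)|=H_n(t,\rho)$, where

$$H_n(t,\rho)=\rho-t+\sum_{j=1}^nh(\sigma_j;t,\rho),\qquad h(\sigma;t,\rho)=\operatorname{artanh}\frac{\sqrt{2\sigma t}}{\sigma+\rho}. \tag{3.1}$$

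The error will be described by

$$g_n(x)=-\log\max_y|\Phi(x+iy)|=\min_{\rho\ge x^2}H_n(2x^2,\rho),\qquad G_n=\sup_{x>0}g_n(x).$$

Clearly $g_n\ge g_{n-1}$. The argument of artanh in (3.1) is at most $x/\sqrt\rho$, so

$$g_n(x)\le y^2-x^2+n\operatorname{arsinh}(x/y)\quad\text{for all }y>0.$$

The choices $y=x$, $y=x/2$ and $y=(nx)^{1/3}$ give

$$g_n(x)\le n\log(1+\sqrt2),\qquad g_n(x)\le2n-\tfrac34x^2,\qquad g_n(x)\le2(nx)^{2/3}. \tag{3.2}$$

The key property of real shifts is that the curvature of $g_n$ is controlled from both sides.

LEMMA 3.1. *The function $g_n$ is concave and attains its maximum $G_n>0$ at some $x_n>0$. On $[x_n,\infty)$ the function $\sqrt{G_n-g_n}$ is Lipschitz continuous with constant $2$.*

*Proof.* Concavity is Hadamard's three lines theorem. Distinguishing $\rho\ge1$ from $\rho\le1$, we find

$$g_n(x)\ge\min\{1,\,2a_1x/(a_1^2+1)\}-2x^2,$$

which is positive for small $x$. Together with (3.2) this gives $x_n$.

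Now put $x=e^u$. The function $u-\log(a_j^2+\rho)$ is jointly convex in $(u,\rho)$, and $\operatorname{artanh}(e^z)$ is convex and increasing for $z\le0$. Hence

$$\rho+\sum_{j=1}^n\operatorname{artanh}\frac{2a_je^u}{a_j^2+\rho}$$

is jointly convex on the convex set $\rho\ge e^{2u}$, with the value $+\infty$ allowed. Minimizing over $\rho$ shows that $g_n(e^u)+2e^{2u}$ is convex in $u$. Since $g_n$ is also concave, its one-sided derivatives agree, and $xg_n'(x)+4x^2$ is nondecreasing.

The function $d=-g_n'$ is nondecreasing and $d(x_n)=0$. For $x_n\le x\le x'$ we obtain $x'd(x')\le xd(x)+4(x'^2-x^2)$, and therefore $0\le d(x')-d(x)\le8(x'-x)$. It follows that

$$d(x)^2\le16\int_{x_n}^xd(z)\,dz=16\,(G_n-g_n(x)).$$

Thus the derivative of $\sqrt{G_n-g_n}$ lies in $[0,2]$ wherever this function is positive. □

THEOREM 3.2. *Let $\gamma_1,\ldots,\gamma_n>0$ be arbitrary. If $x>0$ and $0\le b\le g_n(x)$, then*

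$$E_n\le\Big(\frac{2\sqrt{x^2+b}+2}{\pi x}\Big)^{1/2}e^{-b}. \tag{3.3}$$

*If $n\ge55$, then*

$$D_n\ge\exp\big(-G_n-32\sqrt{n\log n}\,\big). \tag{3.4}$$

*Consequently $\log D_n$ and $\log E_n$ both equal $-G_n+\mathcal O(\sqrt{n\log n})$, uniformly in the shifts.*

*Proof.* Let $\mathcal H_+$ and $\mathcal H_-$ be the Hardy spaces $H^2$ of the right and left half-planes. The orthogonal complement of $B\mathcal H_+$ in $\mathcal H_+$ consists of the functions $p(w)/\prod_j(a_j+w)$ with $\deg p<n$. Since $B(-w)=1/B(w)$, we have

$$L^2(i\mathbb R)=B^{-1}\mathcal H_-\ \oplus\ \Big\{p(w)\big/\textstyle\prod_j(a_j^2-w^2)\ \Big|\ \deg p<2n\Big\}\ \oplus\ B\mathcal H_+ .$$

The component of $e^{w^2}$ in the first summand is $C/B$, where $C$ is the projection of $\Phi$ onto $\mathcal H_-$. Moving the line of integration in the Cauchy integral for $C$ gives

$$C(w)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\frac{\Phi(z)}{z-w}\,dz,\qquad \operatorname{Re}w\le0.$$

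The reflection $w\mapsto-w$ fixes $e^{w^2}$ and exchanges the outer summands. The middle component is therefore even, and equals $r(-w^2)$ for some $r\in\mathcal R_n$. By the Cauchy–Schwarz inequality,

$$E_n\le2\sup_y|C(iy)|\le\Big(\frac1{\pi x}\int_{-\infty}^\infty|\Phi(x+iy)|^2dy\Big)^{1/2}.$$

Let $Y=\sqrt{x^2+b}$. We have $|\Phi(x+iy)|\le e^{-b}$ for all $y$, and $|\Phi(x+iy)|\le e^{x^2-y^2}\le e^{-b-(|y|-Y)^2}$ for $|y|\ge Y$. The integral is thus at most $(2Y+2)e^{-2b}$, which proves (3.3).

For the lower bound put $\Psi(w)=\Phi(w)/(1+w)$ and

$$\psi(\xi)=\frac1{2\pi i}\int_{\operatorname{Re}w=x}\Psi(w)e^{-\xi w}dw,\qquad \xi\in\mathbb R.$$

This does not depend on $x\ge0$. Using Parseval's identity, define

$$L(x)^2=\frac1\pi\int_{-\infty}^\infty|\Psi(x+iy)|^2dy=2\int_{-\infty}^\infty|\psi(\xi)|^2e^{2x\xi}d\xi,\qquad L_+(x)^2=2\int_0^\infty|\psi(\xi)|^2e^{2x\xi}d\xi.$$

Then $L_+(x)\le L(x)\le e^{-g_n(x)}$ for $x>0$. For $r\in\mathcal R_n$ the function $r(-w^2)B(w)/(1+w)$ belongs to $\mathcal H_+$. By the Paley–Wiener theorem its transform vanishes for $\xi>0$, so (2.3) gives $D_n\ge L_+(0)$.

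Let $\ell=\sqrt{\log n}\ge2$ and choose $\hat x>x_n$ with $g_n(\hat x)=G_n-\ell^2$. Lemma 3.1 gives $\hat x-1\ge x_n$, and the second bound in (3.2) gives $\hat x+1\le2\sqrt n$. Let $\hat w=\hat x+i\hat y$ maximize $|\Phi|$ on its vertical line. Since $|B|\le1$, we have $\hat y^2\le\hat x^2+g_n(\hat x)\le5n$, and hence $|1+\hat w|^2\le9n$. The mean value inequality on the unit disk about $\hat w$ yields

$$\frac n9\,e^{-2G_n}\le|\Psi(\hat w)|^2\le\int_{\hat x-1}^{\hat x+1}L(x)^2dx.$$

There is therefore a $z\in[\hat x-1,\hat x+1]$ with $L(z)^2\ge2e^{-2G_n}$. As $z\ge x_n$, the contribution of $\xi<0$ to $L(z)^2$ is at most $L(x_n)^2\le e^{-2G_n}$. Moreover, Lemma 3.1 gives $\sqrt{G_n-g_n(z+\ell)}\le\ell+2(\ell+1)\le4\ell$. Thus

$$L_+(z)\ge e^{-G_n},\qquad L_+(z+\ell)\le e^{-G_n+16\ell^2}.$$

Hölder's inequality gives $L_+(z)^{z+\ell}\le L_+(0)^\ell L_+(z+\ell)^z$. Hence $\log L_+(0)\ge-G_n-16\ell z$, and (3.4) follows from $z\le2\sqrt n$.

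Finally, if $G_n\ge1$, then (3.2) gives $1/(3n)\le x_n\le2\sqrt n$, and (3.3) gives $E_n=\mathcal O(n)e^{-G_n}$. If $G_n<1$, we use $E_n\le1$. This proves the last assertion. □

For one repeated pole, the saddle point behind $G_n$ appears in [1], and integration along a straight line through it is used in [14, Lemma 3.3]. Our proof of (3.4) borrows exponential tilting from the theory of large deviations and needs no saddle point expansion. Note that (3.4) and the first bound in (3.2) recover the known barrier $\sqrt2-1$.

**4. Tuning the sequence of shifts.** On the ray $\arg w=\pi/4$ we have $\rho=t$, and

$$H_n(t,t)=\sum_{j=1}^nk(\sigma_j/t),\qquad \partial_\rho H_n(t,t)=1-\frac1t\sum_{j=1}^nq(\sigma_j/t), \tag{4.1}$$

where

$$k(p)=\operatorname{artanh}\frac{\sqrt{2p}}{1+p},\qquad q(p)=\frac{\sqrt{2p}}{1+p^2},\qquad pk'(p)=\tfrac12(1-p)q(p). \tag{4.2}$$

Both $k$ and $q$ are unimodal and vanish at $0$ and $\infty$. Their maxima are $k(1)=\log(1+\sqrt2)<0.89$ and $q(1/\sqrt3)<0.81$.

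If $n$ is known, all $\sigma_j/t$ can be placed at the maximum of $k$. For a single sequence, the relevant quantity turns out to be the maximum of the mean

$$\bar k(p)=\frac1p\int_0^pk(u)\,du,\qquad \bar k(0)=\bar k(\infty)=0.$$

LEMMA 4.1. *Equation (1.2) has exactly one positive root. The function $\bar k$ attains its maximum only at $p_*=\theta^2/2$, and*

$$\bar k(p_*)=k(p_*)=c_*,\qquad \int_0^{p_*}q(p)\,dp=\alpha.$$

*Proof.* Put $p=z^2/2$ and $\phi(z)=\arctan(z+1)+\arctan(z-1)$. Then

$$k=\frac12\log\frac{z^2+2z+2}{z^2-2z+2},\qquad \frac{dk}{dz}=\frac{4-2z^2}{4+z^4},\qquad \phi'(z)=\frac{4+2z^2}{4+z^4}.$$

Differentiation with respect to $z$ verifies that

$$p^2\bar k'(p)=p\,(k(p)-\bar k(p))=\phi(z)-z,\qquad \int_0^pq(u)\,du=\phi(z)-k(p).$$

The function $\phi(z)-z$ vanishes at $0$, increases up to $z=\sqrt2$, and then decreases to $-\infty$. All assertions follow. □

**4.1. Equally spaced poles.** We say that $\sigma_j/j\to\alpha$ *in density* if, for every $\eta>0$, only $o(n)$ of the indices $j\le n$ satisfy $|\sigma_j/j-\alpha|>\eta$.

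THEOREM 4.2. *For $\gamma_j=1/(\alpha j)$ we have $E_n\le11\,\kappa_*^n$ for all $n\ge1$. More generally, if $\sigma_j/j\to\alpha$ in density, then $\limsup E_n^{1/n}\le\kappa_*$.*

*Proof.* Let $\sigma_j=\alpha j$ and $t=\alpha n/p_*$. Then $0.597n<t<0.598n$ and $\sigma_j/t=p_*j/n$. For a nonnegative unimodal function $f$, the sum $\sum_{j=1}^nf(j)$ differs from $\int_0^nf$ by at most $\max f$. Hence (4.1) and Lemma 4.1 give

$$H_n(t,t)\ge c_*n-0.89,\qquad |\partial_\rho H_n(t,t)|\le0.81/t.$$

The function $H_n$ is convex in $\rho$. For $t/2\le\rho\le t+c_*n$ we therefore have

$$H_n(t,\rho)\ge c_*n-0.89-0.81\,c_*n/t\ge c_*n-2.$$

For larger $\rho$ we have $H_n(t,\rho)\ge\rho-t\ge c_*n$. Thus $g_n(x)\ge c_*n-2$ at $x=\sqrt{t/2}$.

For $n\ge3$ we apply (3.3) with $b=c_*n-2$. Since $x>0.546\sqrt n$ and $\sqrt{x^2+b}<1.05\sqrt n$, the prefactor is less than $\sqrt2$, and $\sqrt2\,e^2<11$. For $n\le2$ the bound follows from $E_n\le1$.

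The functions $k$ and $q$ are bounded and uniformly continuous in $\log p$. If $\sigma_j/j\to\alpha$ only in density, the two sums in (4.1) therefore change by $o(n)$. The same argument then gives $g_n(x)\ge c_*n-o(n)$, and (3.3) completes the proof. □

Together with (2.1), this gives the bound $22\,\kappa_*^n$ stated in the introduction.

**4.2. The lower bound.** Linear convergence forces the scale $t_n=2x_n^2$ to grow in proportion to $n$, and concavity prevents it from skipping any intermediate scale. A shift that has been used stays in the subspace at all later scales. Averaging over these scales will replace $k$ by $\bar k$.

To make this precise, assume that $32\le N<N'\le\infty$ and

$$G_n\ge n/2\quad\text{for all integers }n\text{ with }N\le n\le N'. \tag{4.3}$$

By (3.2) we have $n/32\le t_n\le4n$ for these $n$. Put $t_\infty=\infty$. For $t_N\le t<t_{N'}$, let $m(t)$ be the least $n>N$ with $t_n>t$.

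LEMMA 4.3. *Under (4.3) we have, for $t_N\le t<t_{N'}$,*

$$t/4\le m(t)\le33t,\qquad H_{m(t)}(t,\rho)\ge G_{m(t)-1}\quad\text{for all }\rho\ge t/2. \tag{4.4}$$

*Proof.* With $m=m(t)$ we have $t_{m-1}\le t<t_m$. Hence $t/4\le m\le32t+1\le33t$. Furthermore,

$$g_m(x_m)\ge g_m(x_{m-1})\ge g_{m-1}(x_{m-1})=G_{m-1}.$$

By concavity, $g_m\ge G_{m-1}$ on $[x_{m-1},x_m]$, and this interval contains $\sqrt{t/2}$. □

Put $s_j=t_N$ for $j\le N$ and $s_j=\max\{t_N,\ldots,t_{j-1}\}$ for $j>N$. For $t$ as in the lemma, $j\le m(t)$ is equivalent to $s_j\le t$. Thus $s_j$ is the scale at which the $j$th shift enters. We record the sequence in the measure

$$\mu=\sum_{j\le N'}\delta_{(s_j,\sigma_j)}. \tag{4.5}$$

More generally, let $\mu$ be any positive measure on the pairs $(s,\sigma)\in(0,\infty)\times[0,\infty]$ for which $\nu(t)=\mu\{s\le t\}$ is finite for all $t$. Define

$$U(t)=\frac1t\int_{s\le t}\big(k(\sigma/t)-c_*\big)\,d\mu,\qquad W(t)=\frac1t\int_{s\le t}\big(c_*-\bar k(\sigma/t)\big)\,d\mu.$$

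LEMMA 4.4. *We have $0\le W(t)\le c_*\nu(t)/t$. For $0<T<T'$,*

$$W(T')-W(T)=\int_T^{T'}U(t)\,\frac{dt}t+\int_{T<s\le T'}\frac{c_*-\bar k(\sigma/s)}s\,d\mu, \tag{4.6}$$

*and the last integrand is positive unless $\sigma=p_*s$, where it vanishes.*

*Proof.* The inequalities follow from Lemma 4.1. For every $\sigma\in[0,\infty]$,

$$\frac d{dt}\,\frac{c_*-\bar k(\sigma/t)}t=\frac{k(\sigma/t)-c_*}{t^2}.$$

Integrate this from $\max\{s,T\}$ to $T'$, and then with respect to $\mu$ over $s\le T'$. □

A convergence factor below $\kappa_*$ would force the bounded function $W$ to grow without bound. This gives our main result.

THEOREM 4.5. *Let $0<\kappa<\kappa_*$. There are integers $\Lambda$ and $N_0$, depending only on $\kappa$, such that for every sequence of positive shifts and every $N\ge N_0$,*

$$D_n>\kappa^n\quad\text{for some }n\text{ with }N\le n\le\Lambda N.$$

*In particular, every sequence of positive shifts satisfies*

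$$\limsup_{n\to\infty}E_n^{1/n}\ge\limsup_{n\to\infty}D_n^{1/n}\ge\kappa_*.$$

*Proof.* Write $\kappa=\exp(-c_*-2\delta)$ and choose an integer $\Lambda>128\exp(108/\delta)$. Suppose that $D_n\le\kappa^n$ for $N\le n\le N'=\Lambda N$. If $N_0$ is large enough, (3.4) gives

$$G_n\ge(c_*+\delta)(n+1),\qquad N\le n\le N'.$$

In particular (4.3) holds, and $t_{N'}/t_N\ge\Lambda/128$.

Take the measure (4.5) and let $t_N\le t<t_{N'}$. By (4.1) and (4.4) with $\rho=t$,

$$U(t)\ge\delta\,m(t)/t\ge\delta/4.$$

Also $0\le W(t)\le33c_*<27$. Applying (4.6) with $T=t_N$ and $T'\uparrow t_{N'}$ gives $(\delta/4)\log(\Lambda/128)\le27$. This contradicts the choice of $\Lambda$. □

**4.3. Uniqueness.** The case of equality in (4.6) identifies all optimal sequences. We use the following case of the Choquet–Deny theorem [4]: if $\chi$ is a probability density on $\mathbb R$, then every bounded continuous solution of $f=\chi*f$ is constant.

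THEOREM 4.6. *A sequence of positive shifts has convergence factor $\kappa_*$ if and only if $\sigma_j/j\to\alpha$ in density. The same holds with $D_n$ in place of $E_n$.*

*Proof.* Sufficiency follows from Theorems 4.2 and 4.5. For necessity, assume that $\limsup D_n^{1/n}\le\kappa_*$. Then $G_n\ge c_*n-o(n)$ by (3.4), so (4.3) holds for some $N$ and $N'=\infty$.

*Scaling limits.* Let $\mathcal M$ be the set of measures for which

$$\nu(t)\le33t,\qquad \rho-t+\int_{s\le t}h(\sigma;t,\rho)\,d\mu\ge c_*\nu(t)\qquad(t>0,\ \rho>t/2). \tag{4.7}$$

For a measure $\mu$, let $\mu_T$ be $1/T$ times its image under $(s,\sigma)\mapsto(s/T,\sigma/T)$. This dilation preserves (4.7) and replaces $W(t)$ by $W(Tt)$.

The measures with $\nu(t)\le33t$ form a vaguely sequentially compact set, and the bound prevents mass from escaping to $s=0$. Integrals over $s\le t$ of a continuous function of $\sigma\in[0,\infty]$ therefore pass to a vague limit whenever $t$ is a continuity point of the limiting $\nu$. For $\rho>t/2$, the function $h(\cdot\,;t,\rho)$ is of this kind. By right continuity in $t$, it suffices to check (4.7) at continuity points.

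Hence $\mathcal M$ is closed. Moreover, by (4.4), every limit as $T\to\infty$ of dilates of the measure (4.5) lies in $\mathcal M$. We claim that the only element of $\mathcal M$ is the measure $\mu_*$ supported on $\sigma=p_*s$ with $\nu(t)=p_*t/\alpha$.

*Constant $W$.* For $\mu\in\mathcal M$, taking $\rho=t$ in (4.7) gives $U\ge0$. By (4.6), $W$ is nondecreasing. Suppose first that $W$ is constant. Then $\mu$ is supported on $\sigma=p_*s$, and $U$, being right continuous, vanishes identically. Thus the second inequality in (4.7) is an equality at $\rho=t$, and the derivative with respect to $\rho$ vanishes there. With the abbreviation $p=p_*s/t$, we obtain

$$\int_{(0,t]}(k(p)-c_*)\,d\nu(s)=0,\qquad \int_{(0,t]}q(p)\,d\nu(s)=t. \tag{4.8}$$

The first integrand vanishes at $s=t$, because $k(p_*)=c_*$. Differentiating in $t$ therefore gives $\int_{(0,t]}pk'(p)\,d\nu(s)=0$ for almost all $t$. By (4.2) and the second equation in (4.8),

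$$\int_{(0,t]}p\,q(p)\,d\nu(s)=t\quad\text{for almost all }t. \tag{4.9}$$

Let $\omega$ be the image of $d\nu(s)/s$ under $s\mapsto\log s$. Its mass on intervals of unit length is uniformly bounded. Define $F(u)=p^2q(p)$ with $p=p_*e^{-u}$ for $u\ge0$, and $F(u)=0$ for $u<0$. Then (4.9) reads $F*\omega=p_*$.

The function $p^2q(p)=\sqrt2\,p^{5/2}/(1+p^2)$ is increasing. Hence $\chi=-F'/F(0)$, restricted to $(0,\infty)$, is a bounded and exponentially decaying probability density. Differentiating $F*\omega=p_*$ in the sense of distributions gives $\omega=\chi*\omega$. This shows first that $\omega$ has a bounded density, and then that the density is continuous. By the Choquet–Deny theorem it is constant. Thus $\nu$ is linear, and (4.8) with Lemma 4.1 gives the slope $p_*/\alpha$. So $\mu=\mu_*$.

*General $W$.* Let $\mu\in\mathcal M$ be arbitrary. The monotone bounded function $W$ has limits $W(0+)$ and $W(\infty)$. Subsequential limits of $\mu_T$ for $T\to0$ and for $T\to\infty$ belong to $\mathcal M$, and their functions $W$ are constant with these two values. Both limits equal $\mu_*$, so $W(0+)=W(\infty)$. Thus $W$ is constant and $\mu=\mu_*$, which proves the claim.

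The dilates of (4.5) consequently converge to $\mu_*$ as $T\to\infty$. It follows that $m(T)/T\to p_*/\alpha$, and hence $s_j/j\to\alpha/p_*$. It also follows that, for each $\eta>0$, only $o(T)$ indices $j\le m(T)$ satisfy $|\sigma_j/s_j-p_*|\ge\eta$. Therefore $\sigma_j/j\to\alpha$ in density. □

**4.4. Discussion.** By Borwein's theorem, different real shifts bring no gain when the number of steps is given, as is pointed out in [13, Section 3.2]. Theorem 4.6 shows that the opposite holds when it is not given: the poles $-\sigma_j$ must then be spread evenly along the negative axis.

Equally spaced real nodes have a precedent in the Gaver–Stehfest method [12], which inverts a Laplace transform from its values at the points $j\log2/\tau$. Kuznetsov and Miles [10] proved exponential convergence of that method for a fixed function that is analytic near the point of evaluation. Our problem asks for uniformity over $\lambda\ge0$ and leaves both the nodes and the coefficients free. By Theorem 4.6 the spacing $\log2/\tau$ is not optimal for it, whatever coefficients are used.

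**5. The influence of the number of distinct shifts.** The sequence in Theorem 4.2 changes the shift in every step. To see how often a new shift is really needed, we determine the range of steps in which a given shift is useful.

LEMMA 5.1. *(a) If $c>0$ and none of $\sigma_1,\ldots,\sigma_n$ lies in $[c^3n/41,\,14n/c]$, then $G_n\le2cn/3$.*

*(b) If $1/n\le c\le1$ and $c^3j\le\sigma_j\le j/c$ for $n/2\le j\le n$, then $E_n\le C\exp(-2cn/25)$ with an absolute constant $C$.*

*Proof.* Write $u_j=2a_jx/(a_j^2+\rho)$ for the argument of artanh in (3.1).

(a) Given $x>0$, choose $\rho=\frac32x^2+cn/3$. Then $u_j\le\sqrt{2/3}$, so $\operatorname{artanh}u_j\le\frac32u_j$. Also $\rho\ge x\sqrt{2cn}$. If $\sigma_j<c^3n/41$, then

$$\tfrac32u_j\le3a_j/\sqrt{2cn}\le c/3.$$

If $\sigma_j>14n/c$, then

$$\tfrac32u_j\le3x\sqrt{c/(14n)}\le x^2/(2n)+c/3.$$

Summing over $j$ gives $g_n(x)\le\rho-2x^2+x^2/2+cn/3=2cn/3$.

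(b) Take $x=\sqrt{cn}/5$, so that $2x^2=2cn/25$. If $\rho\le cn/6$, then for $n/2\le j\le n$,

$$a_j+\rho/a_j\le(1+\sqrt2/6)\sqrt{n/c}\le\tfrac54\sqrt{n/c}.$$

Hence $u_j\ge8c/25$ for at least $n/2$ indices. It follows that $\rho+\sum_j\operatorname{artanh}u_j\ge4cn/25$, and this is also true if $\rho>cn/6$. Thus $g_n(x)\ge2cn/25$, and (3.3) applies with $b=2cn/25$. □

A single shift thus supports an exponent of order $c$ over a range of steps whose endpoints have a ratio of order $c^{-4}$. This determines, up to absolute constants in the exponent, what $K$ shifts can achieve.

THEOREM 5.2. *Let $K\ge1$ be an integer, let $\Lambda\ge1$, and put $\beta=\Lambda^{-1/(4K)}$.*

*(a) For all sufficiently large $N$ there is a sequence of positive shifts with at most $K$ distinct values such that $E_n\le\exp(-\beta n/15)$ for $N\le n\le\Lambda N$.*

*(b) For each $c>0$ there is an $N_0$, depending only on $c$, with the following property. If $N\ge N_0$, the shifts $\gamma_j$ with $j\le\Lambda N$ take at most $K$ values, and $D_n\le e^{-cn}$ for $N\le n\le\Lambda N$, then $c\le5\beta$.*

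*Proof.* (a) Put $c=(2\Lambda)^{-1/(4K)}\ge2^{-1/4}\beta$. A value $\sigma$ satisfies $c^3j\le\sigma\le j/c$ for all $j\in[c\sigma,\sigma/c^3]$. We can cover $[N/2,\Lambda N]$ by $K$ such intervals and choose the $\sigma_j$ accordingly. Lemma 5.1(b) applies, and $2c/25>\beta/15$.

(b) For large $N_0$, (3.4) gives $G_n>2cn/3$. By Lemma 5.1(a), every integer in $[N,\Lambda N]$ lies in $[c\sigma/14,\,41\sigma/c^3]$ for one of the $K$ values $\sigma$. After multiplying their right endpoints by $1+1/N$, these intervals cover all of $[N,\Lambda N]$. For $N\ge12$ the endpoints of each have a ratio of at most $(5/c)^4$. Hence $\Lambda\le(5/c)^{4K}$. □

COROLLARY 5.3. *Let numbers $K(n)\ge1$ be given, and consider the sequences of positive shifts that have at most $K(n)$ distinct values among their first $n$ terms, for every $n$.*

*(a) One of them has a convergence factor less than $1$ if and only if $\liminf K(n)/\log n>0$.*

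*(b) One of them has convergence factor $\kappa_*$ if and only if $K(n)/\log n\to\infty$.*

*Proof.* (a) Necessity follows from Theorem 5.2(b) with $N$ fixed and $\Lambda=n/N$. For sufficiency, use one shift for $j<j_0$. For $j\ge j_0$, let $\sigma_j$ be an integer power of $c^{-4}$ in $[c^3j,j/c]$. The first $n$ terms take at most $3+\log n/(4\log(1/c))$ values. This meets the restriction if $c$ is small and $j_0$ is large, and Lemma 5.1(b) gives linear convergence.

(b) Let the sequence be optimal and fix $\eta>0$. By Theorem 4.6, for every large integer $i$ there is a $j\in[e^{3i\eta},e^{(3i+1)\eta}]$ with $|\log(\sigma_j/(\alpha j))|<\eta$. These values $\sigma_j$ are distinct for distinct $i$. Hence $\liminf K(n)/\log n\ge1/(3\eta)$, and $\eta$ is arbitrary.

Conversely, choose $n_1<n_2<\cdots$ such that $K(n)\ge1+2i+i\log n$ for $n\ge n_i$. Use one shift for $j<n_1$. For $n_i\le j<n_{i+1}$, obtain $\sigma_j$ by rounding $\alpha j$ down to an integer power of $e^{1/i}$. For $n_i\le n<n_{i+1}$ the first $n$ terms take at most $1+2i+i\log n$ values. Since $\sigma_j/j\to\alpha$, Theorem 4.6 applies. □

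**6. Summary and outlook.** We have determined how far shift-and-invert approximation of the matrix exponential can be improved when one sequence of positive shifts has to serve all tolerances. For symmetric positive semi-definite matrices of unrestricted norm, and with exact solves, the best convergence factor is $\kappa_*\approx0.45467$. The shifts $\gamma_j=\tau/(\alpha j)$ attain it and are asymptotically unique in density. Adapting the shifts to the problem cannot improve the factor for the heat equation (2.2). The same factor can be reached with a number of distinct shifts that grows only slightly faster than $\log n$.

The proofs depend on Lemma 3.1, which uses both that the shifts are real and that the spectrum is a half-line. The corresponding constants for complex shifts and for sectorial operators are left open, as is the effect of inexact inner solves on the optimal sequence.
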